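# Network Slicing with One Network Provider: Near-Optimal Learning through Competition

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the network slicing market of Promponas and Tassiulas, Service Providers (SPs) bid with Bayesian estimates of their users' sigmoid utilities and revise these estimates from binary feedback. No SP experiments, and learners of this kind can get stuck. We show that enough competition replaces experimentation. We consider one Network Provider (NP), $M$ entrant SPs that know neither parameter of their sigmoid, and an incumbent SP that knows one of the two. Each SP has identical users, served where the sigmoid equals its concave envelope. The priors are Lipschitz with compact support. The incumbent carries at least a fixed share of the price sensitivity of demand, and each entrant a share of order $1/M$. For every $\epsilon>0$ and all sufficiently large $M$, the welfare lost in $T$ cycles is almost surely $O(T^{1/2+\epsilon})$. No allocation rule improves on order $\sqrt T$. With one entrant, the same market loses at least order $T/\log^2T$ for infinitely many $T$.

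**Index Terms**—Network Slicing, Network Economics, Bayesian Inference, Incomplete Learning, Regret

## I. Introduction

An SP that leases a network slice rarely knows how much capacity its users need. Promponas and Tassiulas [1] therefore place their clock auction inside a cycle. The SPs bid with their current estimates, the auction clears, the users report whether they were satisfied, and the SPs apply Bayes' rule. Their theorems concern one auction. That repeated cycles lead to the true equilibrium is supported by a simulation with one unknown parameter.

With two unknown parameters there is an obstacle. An SP that keeps giving its users the same resources learns the height of their utility at that point. Its bid depends on the slope, which it learns only if the allocation varies. Nobody in the cycle varies the allocation on purpose.

However, every revision of one SP's estimate moves the price, and hence the allocations of the other SPs. They learn from this movement and move the price again. This paper asks whether that feedback can sustain efficient learning.

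### A. Related Work

**Incomplete Learning:** A decision maker who does not experiment enough may settle on a wrong action [2]–[6]. Slivkins, Xu and Zuo [7] characterize when greedy play fails in finite bandit models. Kaji, Kandori and Yamamoto [8] study under-learning with correctly specified models. Deliberate perturbations attain the optimal order $\sqrt T$ in parametric pricing, up to logarithms [9], [10]. Our Theorem 2(ii) adapts the lower bounds of those two papers.

**Learning without Exploration:** Greedy rules succeed when outside variation supplies the information, as with diverse contexts [11], [12] or fluctuating inventories [13]. In our market the users, links and capacity never change.

**Learning in Markets:** Competition can discourage exploration [14], and competing sellers with misspecified models are studied in [15], [16]. Guo et al. [17] learn competitive equilibria with a randomized algorithm. We know of no earlier result in which market clearing among greedy Bayesian learners yields a nearly optimal rate. Our mechanism resembles the growth of coupled multiplicative processes [18]. Here, however, the coupling has mean zero and the processes run on arbitrary time scales.

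### B. Contributions

For one NP, one incumbent and $M$ entrants, under Assumptions 1 and 2 below, we prove that the exponent of the welfare loss equals $1$ when $M=1$ and approaches the optimal value $1/2$ as $M$ grows. The main step is Theorem 3, which shows that a clearing price amplifies the noise of many learners, whatever their speeds. The number of entrants that our proof requires is extremely large, and we do not determine the exponent for moderate $M$.

## II. Market Model & Main Results

### A. Market Model

One NP offers capacity $C$ to the incumbent, SP $0$, and the entrants, SPs $1,\dots,M$. SP $m$ has $n_m$ users of one class with connectivity $\beta_m\in(0,1]$. A lease $x_m$ gives each of them $z_m=\beta_mx_m/n_m$. A user is satisfied with probability $u(a_m+b_mz_m)$, where $u(x)=1/(1+e^{-x})$. In the terms of [1], $b_m>0$ is the tightness and $-a_m/b_m>0$ is the prerequisite. Let $\theta_m=(a_m,b_m)$. With regularization weights $\lambda_m>0$, the welfare is
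$$\mathcal W(z;\theta)=\sum_{m=0}^M\big[n_mu(a_m+b_mz_m)-\lambda_mx_m^2\big],\qquad x\ge0,\quad \sum_mx_m=C .$$
The clock auction of [1] converges to the maximizer $\psi(\theta)$ of $\mathcal W$ with each sigmoid replaced by its concave envelope.

**Assumption 1.** The $\theta_m$ are independent and lie in compact convex sets $\Theta_m$. For $m\ge1$, $\theta_m$ has a Lipschitz density on $\mathbb R^2$. The incumbent knows $b_0$, and $a_0$ has a Lipschitz density on $\mathbb R$. For every $\theta\in\Theta=\prod_m\Theta_m$, each $\psi_m(\theta)$ lies strictly beyond the point where the envelope joins the sigmoid.

The auction then maximizes $\mathcal W$ exactly. It equates the marginal values
$$\phi_m(z;\theta_m)=\beta_mb_mu'(a_m+b_mz)-2\lambda_mn_mz/\beta_m$$
to the price. At $\psi(\theta)$ we have $\chi_m:=-\partial_z\phi_m>0$, so $\psi$ is smooth near $\Theta$. Let $w_m(\theta)$ be proportional to $n_m/(\beta_m\chi_m)$, with $\sum_{m\ge0}w_m=1$. This is the share of SP $m$ in the price sensitivity of demand.

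**Assumption 2 ($\kappa$-balance).** On $\Theta$, $w_0\ge\kappa$, and $\kappa/M\le w_m\le1/(\kappa M)$ for $m\ge1$.

For example, take $n_0=M$, $n_m=1$ for entrants, $\beta_m=1$ and $\lambda_m=\lambda/n_m$. Let all priors lie close to one parameter, and let $C/(2M)$ be a constant beyond its tangent point. Both assumptions then hold with $\kappa$ independent of $M$.

### B. Market Cycle

Let $\hat\theta_t$ be the vector of posterior means after $t$ cycles. Cycle $t+1$ allocates $z_{t+1}=\psi(\hat\theta_t)$. Each SP then observes its binomial number $N_{m,t+1}$ of satisfied users and updates. This is the cycle of [1] without user charges, with the posterior mean taken in the coordinates $(a,b)$. By smoothness and the strong concavity of the concavified welfare, the cumulative loss satisfies
$$R_T:=\sum_{t\le T}\big[\mathcal W(z^*;\theta)-\mathcal W(z_t;\theta)\big]\asymp\sum_{t\le T}|z_t-z^*|^2,\qquad z^*=\psi(\theta).\tag{1}$$
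Probabilities refer to the joint law of $\theta$ and the reports.

**Theorem 1.** *For all $\kappa,\epsilon>0$ there is $M_0$ such that, under Assumptions 1 and 2 with $M\ge M_0$, almost surely*
$$|\hat\theta_t-\theta|=O(t^{-1/4+\epsilon}),\qquad R_T=O(T^{1/2+\epsilon}).$$

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $M=1$, then $\limsup_TR_T(\log T)^2/T>0$ almost surely.*

*(ii) For every $M\ge1$ and every rule that selects feasible leases from past reports, $\lim_{c\downarrow0}\liminf_T\mathbb P(R_T\ge c\sqrt T)=1$.*

**Remark 1.** The incumbent's revisions have size $1/t$, and they start the amplification. Theorem 2(i) shows that they do not by themselves produce fast learning.

## III. Learning in One Cycle

Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the first $t$ cycles. The likelihood factorizes, so the $\theta_m$ are independent under $\mathbb P_t$. Define
$$\bar z_{m,t}=\frac1t\sum_{s\le t}z_{m,s},\qquad d_{m,t}=z_{m,t+1}-\bar z_{m,t},\qquad J_{m,t}=1+\sum_{s\le t}(z_{m,s}-\bar z_{m,t})^2,$$
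and $\Lambda_t=\min_{m\ge1}J_{m,t}$. The quantity $J_m=O(t)$ measures the information of SP $m$ about its slope. For each SP,
$$J_{t+1}-J_t=\frac t{t+1}d_t^2,\qquad d_{t+1}-d_t=z_{t+2}-z_{t+1}-\frac{d_t}{t+1}.\tag{2}$$
The bounded martingale $\hat\theta_t$ converges, so $d_t\to0$.

Let $\pi$ and $\Psi$ be the prior density and negative log-likelihood of an SP. Its *reference posterior* is proportional to $\mathbf 1_{\Theta_m}e^{-b^2-\Psi}$, with expectation $\tilde{\mathbb E}_t$. The process $1/\tilde{\mathbb E}_t[\pi e^{b^2}]$ is proportional to a likelihood ratio of the reports. It is a nonnegative martingale, hence almost surely bounded.

Fix an integer $\Gamma$. Call a time *good* if all these processes are at most $\Gamma$ and $|d_t|$ is below a sufficiently small constant depending on $\Gamma$. Almost surely, for some $\Gamma$, all large times are good. In Sections III and V, implied constants may depend on the market and on $\Gamma$.

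**Lemma 1.** *For an entrant at a good time, let $\alpha$ and $\omega$ be $a+b\bar z$ and $b$ minus their posterior means, with joint posterior density $p$. Then:*

*(a) $\|\alpha\|_q\lesssim t^{-1/2}$ and $\|\omega\|_q\lesssim J^{-1/2}$ for each fixed $q$;*

*(b) $\int\sup_\omega p\,d\alpha\lesssim\sqrt J$, and hence $\operatorname{Var}_t(b)\asymp1/J$;*

*(c) $\mathbb E_t[\alpha\omega]=O(1/t)$.*

*These bounds hold for any allocation rule and do not need $d$ to be small.*

*Proof.* In the coordinates $(\alpha,\omega)$, the Hessian of $\Psi+b^2$ on $\Theta_m$ is at least $c\operatorname{diag}(t,J)$. Multiplying a Gaussian density by a log-concave function and renormalizing does not increase the centered absolute moments of order $q\ge1$ of linear forms [19, Th. 5.1]. The true posterior is at most a constant times the reference posterior. Thus (a) holds under both.

Since $\pi$ is Lipschitz and vanishes outside $\Theta_m$, integration by parts in either coordinate gives
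$$\mathbb E_t[f\,\partial\Psi]=\mathbb E_t[\partial f]+O(\tilde{\mathbb E}_t|f|).\tag{3}$$
By Cauchy–Schwarz, $\partial_\omega\Psi=\sum_s(nu(a+bz_s)-N_s)(z_s-\bar z)$ differs from its value at $\hat\theta$ by $O(\sqrt J(t\alpha^2+J\omega^2)^{1/2})$. Its mean is $O(1)$ by (3). Hence $\iint|\partial_\omega p|\lesssim\sqrt J$, which gives (b).

Finally, $\partial_\alpha\Psi=\text{const}+A_1\alpha+A_2\omega+O(t\alpha^2+J\omega^2)$, where $A_1\asymp t$. Also $A_2=n\sum_su'(\hat a+\hat bz_s)(z_s-\bar z)=O(J)$, because $\sum_s(z_s-\bar z)=0$. Taking $f=\omega$ in (3) gives (c). ∎

The same proof in one dimension gives $\|a_0-\hat a_0\|_q\lesssim t^{-1/2}$ and $\operatorname{Var}_t(a_0)\asymp1/t$. Write $\Delta\hat\theta_t=\hat\theta_{t+1}-\hat\theta_t$. At a good time, orthogonality and Doob's inequality give
$$\mathbb E_t\sum_{s\ge t}|\Delta\hat\theta_s|^2+\mathbb E_t\sup_{s\ge t}|\hat\theta_s-\theta|^2\lesssim1/\Lambda_t.\tag{4}$$

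Let $r_m=\nabla_\theta\phi_m(z_{m,t+1};\hat\theta_{m,t})\cdot\Delta\hat\theta_{m,t}$ and $\xi_m=N_{m,t+1}-\mathbb E_tN_{m,t+1}$. The $r_m$ are conditionally independent and centered. Differentiating the clearing conditions gives
$$z_{m,t+2}-z_{m,t+1}=\Xi_m+O(|\Delta\hat\theta_t|^2),\qquad\Xi_m=\Big(r_m-\sum_{j\ge0}w_jr_j\Big)\Big/\chi_m.\tag{5}$$

**Lemma 2.** *At a good time, put $\epsilon_m^2=1/t+d_m^2/J_m$ and $v_t=1/t+\max_{j\ge1}|d_j|/J_j$. For each entrant,*
$$r_m=g_md_m\xi_m+O(\epsilon_m^2),\qquad g_m=\beta_mu'(\hat a_m+\hat b_mz_{m,t+1})\operatorname{Var}_t(b_m)\asymp1/J_m.$$
*The relative change of $\operatorname{Var}_t(b_m)$ is $O(\epsilon_m)$, with conditional mean $O(\epsilon_m^2)$. Moreover,*
$$|r_0|\lesssim1/t,\qquad|\Xi_m|\lesssim|\Delta\hat\theta_t|\lesssim v_t,\qquad\mathbb E_t\Xi_m^2\gtrsim v_t^2.$$

*Proof.* Let $y=\alpha+d\omega$ be the centered logit at the new allocation, so $\|y\|_q\lesssim\epsilon_m$. Bayes' rule multiplies the density by $1+\xi y+O(y^2+\epsilon_m^2)$. Integrating against $\alpha$ and $\omega$ and using Lemma 1 gives
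$$\Delta\hat\theta_m=\xi d\operatorname{Var}_t(b)\,(-z_{t+1},1)+O(\epsilon_m^2).$$
This gives the formula for $r_m$. Integrating against $\omega^2$ bounds the change of the variance, whose mean is $-\mathbb E_t(\Delta\hat b)^2$.

Similarly, $\Delta\hat a_0=\xi_0\operatorname{Var}_t(a_0)+O(t^{-3/2})$. Since $\partial_a\phi_0\neq0$ beyond the inflection point, $\mathbb E_tr_0^2\asymp t^{-2}$. For small $d$, we have $\mathbb E_tr_j^2\ge cd_j^2/J_j^2-O(t^{-2})$ for $j\ge1$. Every $r_j$ enters $\Xi_m$ with a coefficient bounded away from zero, and the last bound follows. ∎

**Lemma 3.** *At a good time, for each entrant $m$,*
$$\mathbb P_t(|z_m^*-\bar z_m|\le\delta)\lesssim\min\big(\delta\sqrt{J_m},\ \delta\sqrt{\Lambda_t}+1/\Lambda_t\big).$$
*The first bound holds for any allocation rule and does not need $d$ to be small.*

*Proof.* Vary the coordinate $\omega$ of an entrant $i$ and fix all other coordinates. Where $|\psi_i-\bar z_i|\le c$, the derivative of $\phi_i$ in this direction is positive and bounded away from zero. By the derivative formula in (5), this region is an interval, on which every $\psi_m$ is monotone with slope bounded away from zero. Lemma 1(b) gives
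$$\mathbb P_t(|z_m^*-\bar z_m|\le\delta,\ |z_i^*-\bar z_i|\le c)\lesssim\delta\sqrt{J_i}.$$
Take $i=m$ for the first bound. For the second, take $i$ with $J_i=\Lambda_t$ and use (4). ∎

We will use the smoothed absolute value
$$f_h(x)=x\arctan(x/h)-\tfrac h2\log(1+x^2/h^2).$$
It decreases in $h$ and satisfies $|f_h'|\le\pi/2$ and $f_h''=h/(x^2+h^2)$. For bounded $x$ and $h\le1$, we have $0\le\frac\pi2|x|-f_h(x)\lesssim h\log(2/h)$.

**Lemma 4.** *Let $\sigma\le\tau$ be stopping times such that all $t\in[\sigma,\tau)$ are good and have $J_{m,t}\le\Lambda'$, for some entrant $m$. If $h_t\in(0,1]$ is adapted and nonincreasing, then*
$$\mathbb E_\sigma\sum_{\sigma\le t<\tau}\min\Big(\frac{h_t}{\Lambda'^2},\frac{v_t^2}{h_t}\Big)\lesssim\Lambda_\sigma^{-1/2}+\sqrt{\Lambda'/\sigma}+h_\sigma\log(2/h_\sigma).$$

*Proof.* By Lemma 2 and $v_t\ge|d_m|/\Lambda'$,
$$\mathbb E_tf_h(d_m+\Xi_m)-f_h(d_m)\gtrsim\frac{hv_t^2}{d_m^2+h^2+v_t^2}\gtrsim\min(h/\Lambda'^2,\,v_t^2/h).$$
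The other terms in (2) and (5) contribute $\sum|d_m|/t\lesssim\sqrt{\Lambda'/\sigma}$ and $\mathbb E_\sigma\sum|\Delta\hat\theta|^2\lesssim1/\Lambda_\sigma$. Also $\mathbb E_\sigma|d_{m,\tau}-d_{m,\sigma}|\lesssim\Lambda_\sigma^{-1/2}+\sqrt{\Lambda'/\sigma}$. Sum the increments of $f_{h_t}(d_{m,t})$, first for bounded $\tau$. ∎

With $h_t=1/t$, the sum diverges if $\tau=\infty$. Hence $\Lambda_t\to\infty$ almost surely. Applying (4) and Borel–Cantelli at the times when $\Lambda_t$ first exceeds $2^k$ gives
$$|\hat\theta_t-\theta|=O(\Lambda_t^{-1/2}\log\Lambda_t)\quad\text{almost surely}.\tag{6}$$

## IV. Amplification by the Clearing Price

While the information is nearly constant, the market is close to the following system. Here $V_i$ represents the valuation of entrant $i$, and $P$ the price, both relative to the incumbent's valuation.

In this section $0<J_1\le\dots\le J_M$ are arbitrary constants and $\tau_i=J_i^2$. The constants $w_i$ satisfy Assumption 2. For an $M$-dimensional Brownian motion $W$ in some filtration, let
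$$dV_i=\frac{D_i}{J_i}\,dW_i,\qquad D_i=V_i-P+e_i,\qquad P=\sum_{i\ge1}w_iV_i,\tag{7}$$
where the $e_i$ are progressively measurable and $|e_i|\le e_*:=M^{-100}J_1/\tau_M$. Put $X_i=J_iV_i$, $H=M^5\tau_M$ and $p_0=10^{-4}$.

**Theorem 3.** *For all $\kappa>0$ and $K>1$ there is $M_0$ with the following property. If $M\ge M_0$ and $\max_i|X_i(0)|=1$, then $\max_i|X_i|$ reaches $K$ by time $H$ with probability at least $p_0$.*

The idea is as follows. If many $X_i$ have size $1/M$, about $1/y$ of them later reach size $y$. Each such excursion pushes the others by $y/M$ through the price. The excursions peak at scattered times, so the pushes add, and $L$ scales of $y$ give a total push of $L/M$.

Here $c$ and $\lesssim$ depend only on $\kappa$. We fix parameters $K,A,A',L,S$ in this order and then let $M\to\infty$. Terms $o(1)$ may depend on these parameters but are uniform in the system (7). Put $B=(\log M)^{1/10}$. The errors $e_i$ lie far below every threshold used. In particular, $\int_0^He_i^2\le M^{-195}$.

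Let $\rho$ be the time at which $\max|X_i|$ reaches $K$. We suppose that $\mathbb P(\rho\le H)<p_0$ and derive a contradiction.

### A. Bounds on a Market That Does Not Amplify

The $X_i$ are orthogonal martingales with brackets $Q_i=\int D_i^2$. Let $Q=\sum Q_i$. Since $w_0P=\sum w_i(D_i-e_i)$, up to time $H$ we have
$$\int P^2\lesssim Q/M+M^{-195},\qquad\int V_i^2\lesssim Q_i+Q/M+M^{-195}.\tag{8}$$
Let $\mu_i$ be $|X_i(0)|$ plus the local time of $X_i$ at zero, so that $|X_i|-\mu_i$ is a martingale. Let $\zeta$ be the least of $\rho$, $H/2$, and the first time that $\sum\mu_i\ge A$ or $Q\ge M^{0.1}$.

We claim that, for $A$ large,
$$\mathbb P(\zeta<H/2)\le2p_0.\tag{9}$$
We have $\mathbb EQ(\zeta)\le KA$, because $X_i^2\le K|X_i|$ before $\rho$. So the stop at $Q=M^{0.1}$ has probability $o(1)$. At a stop with $\sum\mu_i\ge A$, Chebyshev's inequality gives $Z:=\sum|X_i(\zeta)|\ge A/2$, except with probability $4K/A$.

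Now follow each $|X_i|$ until it is at most $1/M$, or until $\rho\wedge H$. The sum is a martingale of conditional variance at most $KZ$. It therefore ends above $1$, except with probability $O(K/A)$. If also $\rho>H$, some $|X_i|$ exceeds $1/M$ throughout $[H/2,H]$, and (8) forces $Q(H)\gtrsim M^3$. This has probability $o(1)$, since $\mathbb EQ(\rho\wedge H)\le MK^2$. This proves (9). In particular, $\sum|X_i(0)|<A$.

Stopping $|X_i|$ at level $x$ shows that $\mathbb P(Q_i(\zeta)\ge x^2)\le2\mathbb E\mu_i(\zeta)/x$. Hence
$$\sum_i\mathbb P(Q_i(\zeta)\ge x^2)\le2A/x.\tag{10}$$

Call $m<M$ *dense* if $J_{m+1}\le2J_m$. Call it *sparse* if it is not dense and at most $M^{0.01}$ indices have $M^{-15}J_m\le J_i\le J_m$. Each index lies in this range for only $O(\log M)$ non-dense $m$. So all but $o(M)$ indices are dense or sparse, and we call these *regular*.

For regular $m$, let $\zeta_m$ be the least of the following times:

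- $\zeta$;
- the first time $Q_m+Q_{m+1}\ge(A'/M)^2$;
- if $m$ is sparse, the first time $\sum_{i:J_i\ge M^{-15}J_m}\min(1,\tau_m/\tau_i)Q_i\ge M^{-1/2}$.

The last sums, added over sparse $m$, total $O(Q\log M)$. Together with (10), this gives $\sum_m\mathbb P(\zeta_m<\zeta)\le p_0M$ for $A'$ large. Consequently,
$$\mathbb P(\zeta_m<H/2)\le5p_0\quad\text{on average over any }M/3\text{ or more regular indices}.\tag{11}$$

### B. Transmission through the Price

We prepare the proof of Theorem 3 with three lemmas.

**Lemma 5.** *Let $Y$ be a continuous martingale whose bracket grows by at most $q^2$ on a stochastic interval, and let $\tau,h>0$.*

*(a) The expected time during which $d\langle Y\rangle/dt\ge c(Y^2+h^2)/\tau$ is $O(\tau q/h)$.*

*(b) Suppose $d\langle Y\rangle/dt\ge cY^2/\tau$ whenever $|Y|\ge h/2$. Divide the interval into blocks of length $\tau$. The expected number of complete blocks in which $\langle Y\rangle$ grows by at least $h^2$ is $O(q/h)$.*

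*Proof.* Itô's formula for $f_h$ gives $\mathbb E\int h\,d\langle Y\rangle/(Y^2+h^2)\le\pi q$, which proves (a).

For (b), let $r=\max(h,|Y|)$ at the start of a block, and stop when $Y$ has moved by $r/2$. Until then the integrand is at least $ch/r^2$. The expected bracket is at least $r^2/4$ times the probability of stopping. A counted block without a stop also has bracket at least $cr^2$. So each block contributes at least $ch$ times its probability of being counted. ∎

The next lemma shows that the other SPs, however fast, cannot cancel the noise of one SP.

**Lemma 6.** *Let $j\ne m$ and $\tau_1/M\le\Delta\le\min(\tau_j,\tau_m)$. At a stopping time, relabeled $0$, suppose $x:=|V_j-V_m|\ge1/(MJ_j)$. With conditional probability at least $3/4$,*
$$\int_0^{B\Delta}e^{-t/\Delta}D_m^2\,dt\ge c\Big(\frac{x\Delta}{MJ_j}\Big)^2.$$

*Proof.* Rescale time so that $\Delta=1$. Put $v=V_m(0)$ and $\delta=\varepsilon x/(M\sqrt{\tau_j})$, with $\varepsilon$ a small constant. Call the price *quiet* if $\int_0^Be^{-t}(P-v)^2\le\delta^2$. We first show that this is unlikely.

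Let $p_i=e^{-t}(P-v-e_i)$ until the last integral exceeds $\delta^2$, and $p_i=0$ afterwards. Define
$$G_i=e^{W_i/\sqrt{\tau_i}-t/(2\tau_i)},\qquad dU_i=-U_i\,dt+(U_i-p_i)\,dW_i/\sqrt{\tau_i},\qquad U_i(0)=0.$$
If the price is quiet, then $V_i-v=(V_i(0)-v)G_i+e^tU_i$ on $[0,B]$. Substituting in $P=\sum w_iV_i$ gives
$$\sum_iw_i(V_i(0)-v)\int_0^Be^{-t}G_i+\sum_iw_i\int_0^BU_i=\text{const}+O(\delta).\tag{12}$$
We claim that, for fixed $\lambda\ge1$, the second sum exceeds $\lambda\delta$ in absolute value with probability $O(1/\lambda)$. To prove this, normalize $\delta=1$, so that $\int e^tp_i^2\lesssim1$, and drop the index.

*Case $\tau\ge1$.* Here $\frac d{dt}\mathbb EU^2\le-\frac12\mathbb EU^2+3\mathbb Ep^2$. The identity $\int_0^BU=-U(B)+\int_0^B(U-p)\,dW/\sqrt\tau$ then shows that $\mathbb E|\int_0^BU|\lesssim1$.

*Case $\tau<1$.* Put $\bar U=(U^2+e^{-t})^{1/2}$ and $k_t=e^{-t/2}+e^{t/2}p^2$, so that $\int e^{t/4}k_t\lesssim1$. The drift of $\bar U$ is at most $-\bar U/2+O(k_t/\tau)$. Hence every stopping time $\sigma\le B$ satisfies
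$$\mathbb E[e^{\sigma/4}\bar U_\sigma]\lesssim1/\tau.\tag{13}$$
Stop when $\bar U$ reaches $r=\lambda M/\tau$. By (13), the probability that any index is stopped is $O(1/\lambda)$.

Let $F=U(1-(\bar U/r)^{2\tau})$. The function $U|U|^{2\tau}$ is annihilated by $-U\partial_U+U^2\partial_U^2/(2\tau)$. For its smoothed version, differentiation gives
$$dF=(-U+O(k_t))\,dt+d\mathcal N,\qquad|F|\le2\tau\bar U\log(r/\bar U),\qquad|\partial_UF|\lesssim\tau(r/\bar U)^{1/4},$$
where $d\mathcal N=\partial_UF\,(U-p)\,dW/\sqrt\tau$. By (13) and Jensen's inequality, the mean of $|F(B)|$ on the unstopped event is $O(e^{-B/4}\log(\lambda Me^B))=o(1)$. Itô's formula for $\bar U^{3/2}$, together with (13), gives $\mathbb E\int(U-p)^2\bar U^{-1/2}\lesssim\sqrt r$. Therefore $\mathbb E\langle\mathcal N\rangle\lesssim\tau r=\lambda M$. The $\mathcal N_i$ are orthogonal, so $\sum w_i\mathcal N_i$ has variance $O(\lambda)$. This proves the claim.

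The terms of the first sum in (12) are independent. Outside the exceptional event, a quiet price thus confines $\sqrt{\tau_j}\int_0^Be^{-t}G_j$ to an interval of length $O(\lambda\varepsilon)$ that is independent of $W_j$. Condition on the path $W_j(t)-\min(t,1)W_j(1)$. The confined variable increases in the standard normal variable $W_j(1)$, with derivative at least $c\min_{[0,1]}G_j$. Since $\tau_j\ge1$, confinement has probability tending to zero with $\lambda\varepsilon$, uniformly. Taking $\lambda$ large and then $\varepsilon$ small, the price is quiet with probability at most $1/8$.

Finally, $P-v=(V_m-v)-D_m+e_m$. Stop $V_m$ when $\int e^{-t}D_m^2$ reaches $q^2$. Then $\mathbb E\int e^{-t}(V_m-v)^2\le q^2/\tau_m\le q^2$. For $q=c\delta$, the probability that the price is not quiet and $q^2$ is not reached is at most $1/8$. ∎

Put $Y_m=J_m(V_m-V_{m+1})$. Its bracket is $Q_m+(\tau_m/\tau_{m+1})Q_{m+1}$.

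**Lemma 7.** *There are $c_0,c_1\in(0,1/2)$, depending only on $\kappa$, with the following property. Fix $y\in(0,1]$ and let $M$ be large. Let $m$ be regular and $j\ne m$. Let $T<\zeta_m$ be a stopping time with $|X_j(T)|\ge y$, and let $c_0\tau_j/S\le\Delta\le c_0\tau_j$. Put*
$$\nu=\frac{y\Delta}{M\tau_j},\qquad\tau=\min(\tau_m,\Delta).$$
*With conditional probability at least $1/10$, by time $T+\Delta+2B\tau$ either $\zeta_m$ occurs or $\langle Y_m\rangle$ grows by $(c_1\nu)^2$.*

*Proof.* Stop when either event occurs, and suppose that this has probability less than $1/10$. Call a time in $[T,T+\Delta]$ *loud* if it precedes the stop and both $|D_j|$ and $|V_j-V_m|$ are at least $y/(4J_j)$.

Until $|X_j|$ halves or doubles, its bracket grows by $O(c_0X_j(T)^2+M^{-0.9})$, by (8). For small $c_0$, it therefore halves with probability at most $1/10$. Also $\int(P^2+V_m^2)\lesssim M^{-0.9}$ before $\zeta_m$. Thus, with probability at least $0.8$, all but $o(\Delta)$ of the interval is loud. We obtain a contradiction for small $c_1$ in each of three cases.

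*Case 1: $\tau_m\ge\Delta$.* Apply Lemma 6 at the first loud time. With probability at least $0.6$, $Q_m$ grows by $c\nu^2$ in the allowed time.

*Case 2: $\tau_m<\Delta$ and $m$ is dense.* Apply Lemma 6 with length $\tau=\tau_m$ at each loud time $t$. Put $h=\nu\tau/\Delta$ and divide time into blocks of length $\tau$. If the conclusion of Lemma 6 holds at $t$, then for some $0\le k\le B+1$, the $k$th block after the one containing $t$ increases $Q_m$ by at least $ce^{k/2}h^2$. The expected measure of such $t$, on the event of no stop, is at least $0.4\Delta$.

Since $d\langle Y_m\rangle/dt\ge(D_m^2+D_{m+1}^2)/4$, Lemma 5(b) applies to $Y_m$. It gives
$$0.4\,\Delta/\tau\lesssim\sum_{k\ge0}\frac{c_1\nu}{e^{k/4}h}\lesssim c_1\Delta/\tau.$$

*Case 3: $\tau_m<\Delta$ and $m$ is sparse.* Here $j>m$. For a process $\xi$ on the stopped interval, let
$$[\xi]=\sup_{s\ge M^{-50}/\tau_M}s\,\mathbb E\operatorname{Leb}\{t:|\xi_t|\ge s\}.$$
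Apply Lemma 5(a) to $J_1(V_1-P)$, whose bracket is at most $M^{0.1}$, with time scale $\tau_1$ and $h=s\tau_1/M$. This gives the crude bound $[D_i/J_i]\lesssim M^{1.05}$ for all $i$.

To improve it, define
$$Z_i=J_i\Big(V_i-\frac{\sum_{l>i}w_lV_l}{w_0+\sum_{l>i}w_l}\Big),\qquad E_i=\frac1M\sum_{l<i}|D_l|.$$
From (7),
$$|Z_i|/J_i\lesssim|D_i|+E_i+e_*,\qquad\frac{d\langle Z_i\rangle}{dt}\asymp D_i^2+M^{-2}\sum_{l>i}\frac{\tau_i}{\tau_l}D_l^2.\tag{14}$$
Let $i\le m$ with $J_i\ge M^{-10}J_m$. Then $\langle Z_i\rangle\lesssim M^{-1/2}$ before $\zeta_m$. Lemma 5(a), with $h=s\tau_i$, covers the times at which $|D_i|\ge sJ_i>E_i$. Hence
$$[D_i/J_i]\lesssim M^{-1/4}+[E_i/J_i].$$
At most $M^{0.01}$ indices $l<i$ have $J_l\ge M^{-5}J_i$. A union bound over these, with the crude bound for the others, gives
$$[E_i/J_i]\lesssim M^{-0.98}\max_{l<i,\ J_l\ge M^{-5}J_i}[D_l/J_l]+M^{-2}.$$
Iterating, we get $[D_i/J_i]\lesssim M^{0.07}$ for $J_i\ge M^{-10}J_m$, then $[D_i/J_i]\lesssim M^{-1/4}$ for $J_i\ge M^{-5}J_m$, and finally $[E_m/J_m]\lesssim M^{-1.23}$.

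Take $s=\nu/\Delta$. The times with $E_m\ge sJ_m$ have expected measure $o(\Delta)$. At all other loud times, the term $l=j$ in (14) gives $d\langle Z_m\rangle/dt\gtrsim(Z_m^2+s^2\tau_m^2)/\tau_m$. The bracket of $Z_m$ grows by $O(c_1^2\nu^2+M^{-2.5})$. Lemma 5(a) now gives $0.7\Delta\lesssim(c_1+o(1))\Delta$. ∎

### C. Proof of Theorem 3

*Step 1: Many slow SPs are displaced.* Apply Lemma 7 with $T=0$, $|X_j(0)|=y=1$ and $\Delta=c_0\tau_j$, to every regular $m>M/2$ other than $j$. By (11), the expected number of $i>M/2$ with $Q_i(H/8)\ge c/M^2$ is at least $M/120$. A martingale stopped on leaving $(-c'/M,c'/M)$ has expected bracket at most $(c'/M)^2$. So for small $c'$, with probability at least $1/400$, at least $M/400$ of these $|X_i|$ reach $c'/M$ by time $H/8$.

Put $\underline y=M^{-1/4}$ and ignore the at most $A/\underline y$ indices with $|X_i(0)|\ge\underline y$. Follow each other $|X_i|$, $i>M/2$, from the first time by $H/8$ that it is at least $c'/M$. Stop it at level $c'/(2M)$ or $\underline y$, or at time $\zeta\wedge H/4$. The sum of the increments is a martingale of variance at most $\underline y(c'+A)=o(1)$. If $\zeta=H/2$, each of them exits by $H/4$, by (8). The downward exits must then be balanced by at least $\bar N=\lfloor c_2/\underline y\rfloor$ upward exits, except with probability $o(1)$. Here $c_2>0$ depends only on $\kappa$.

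Call the first $\bar N$ non-ignored indices $i>M/2$ that reach $\underline y$ by time $H/4$ the *starters*. By (11), we can fix a regular $m$ with $m+1\le M/2$ and $\mathbb P(\zeta_m<H/2)\le5p_0$. The event
$$\mathcal E=\{\zeta_m=H/2\text{ and there are }\bar N\text{ starters}\}$$
has probability at least $10^{-3}$.

*Step 2: Excursions occur on $L$ scales.* For a starter $j$ that reaches $\underline y$ at time $\sigma_j$, let
$$G_j(t)=\exp\Big(\frac{W_j(t)-W_j(\sigma_j)}{J_j}-\frac{t-\sigma_j}{2\tau_j}\Big).$$
Let $y_k=\gamma^k$ for $1\le k\le L$, where $\gamma\le1/2$ will depend only on $\kappa$. An *arrival* $(j,k)$ occurs at the first time $T$ with $\underline yG_j(T)=y_k$. Its conditional probability is $\underline y/y_k$.

By Knight's theorem, orthogonal continuous martingales run on their own clocks are independent Brownian motions [20, Ch. V]. So the rescaled $G_j$ are independent, after completing missing starters by independent copies. The second moment of the number of arrivals is therefore bounded independently of $M$.

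Conditioning on an arrival gives $W_j$ the drift $1/J_j$ up to $T$. Then $(T-\sigma_j)/\tau_j$ is the passage time of a Brownian motion with drift $1/2$ to a level of order $\log M$. It is of order $\log M$ and has density $O((\log M)^{-1/2})$. Also,
$$d(X_j/G_j)=-G_j^{-1}(P-e_j)(dW_j-dt/J_j).$$
Under the conditioning, this process and $1/G_j$ are local martingales up to $T$. By (8), $X_j/G_j$ moves by $O(M^{-0.45})=o(\underline y)$ in probability before $T\wedge\zeta$. The same bound holds over a further time $\tau_j$ before $\zeta$, using Cauchy–Schwarz for the drift. Thus the following hold with probability $1-o(1)$.

- Every arrival has $2B\le(T-\sigma_j)/\tau_j\le M$, and $|X_j|\ge\underline yG_j/2$ on $[\sigma_j,(T+\tau_j)\wedge\zeta]$.
- Arrivals of distinct $j,j'$ with $B^{-2}\le\tau_j/\tau_{j'}\le B^2$ are more than $10B\max(\tau_j,\tau_{j'})$ apart.

The second property follows from the density bound for the later starter, since $B^3=o(\sqrt{\log M})$.

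Give each arrival $S_j$ *slots*, where $S_j=S$ if $\tau_j\ge B^2\tau_m$ and $S_j=1$ otherwise. With $\Delta=c_0\tau_j/S_j$ and $T_r=T+2r\Delta$, they are the disjoint intervals
$$[T_r-B\tau_m,\ T_r+\Delta+2B\tau_m],\qquad0\le r<S_j.$$
A slot has *value* $\nu=c_0y_k/(4MS_j)$. It is *live* if $T_r<\zeta_m$ and $|X_j(T_r)|\ge y_k/4$. A live slot is *received* if the conclusion of Lemma 7 holds at $T_r$.

With a fixed positive probability, $G_j$ does not halve during $[T,T+\tau_j]$. The number of such arrivals on level $k$ is binomial with mean at least $c/y_k$. For $k\ge k_0(\kappa)$, it exceeds half its mean with probability at least $1-10^{-4}$. On $\mathcal E$ and the events listed above, all their slots are live. By Lemma 7, the received slots have expected total value at least
$$c_3(L-k_0)/M,\tag{15}$$
with $c_3$ independent of $\gamma$ and $S$.

*Step 3: The slots can be made disjoint.* Delete the arrival $(j,k)$ if $j$ also arrives on level $k-1$. This removes expected value $O(\gamma L/M)$, and we choose $\gamma$ so that this is at most $c_3L/(2M)$. Delete any slot that opens before $\sigma_j$. Finally, cut each remaining slot at the first moment when a remaining slot with a smaller index $j'$ is open. The resulting intervals are disjoint.

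Outside an event of probability $o(1)$, a cut occurs only if $\tau_{j'}<B^{-2}\tau_j$. Then $S_j=S$, and the slots of the arrival of $j'$ meet at most two slots of the arrival of $j$. For $S$ large, cuts thus affect expected value at most $1/M$. At most one uncut slot contains $\zeta_m$. By (15), the uncut received slots that end before $\zeta_m$ have expected value at least $(cL-O(1))/M$.

*Step 4: The slots add up.* Enlarge the filtration by the entire paths $W_j$, $j>M/2$. The process $Y_m$ remains a martingale, and the endpoints of the cut slots become stopping times.

Before $\zeta_m$ we have $\int Y_m^2/\tau_m\lesssim(A'/M)^2$. Hence, if $T_r<\zeta_m$, there is a first time $\alpha\in[T_r-B\tau_m,T_r]$ with $|Y_m|\le B^{-1/4}/M$. In each slot that reaches such a time before its cut and before $\zeta_m$, run $Y_m$ from $\alpha$. Let $\beta$ be the first time at which $|Y_m|=\nu$, the slot ends or is cut, or $\zeta_m$ occurs. Conditionally on the enlarged past at $\alpha$,
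$$\mathbb E|Y_m(\beta)|\ge\max\Big(\nu\,\mathbb P(|Y_m(\beta)|=\nu),\ \nu^{-1}\mathbb E\big[\langle Y_m\rangle_\beta-\langle Y_m\rangle_\alpha\big]\Big).$$
The right side is at least $c\nu$ times the probability that the slot is uncut, received, and ends before $\zeta_m$.

By Tanaka's formula, $\mathbb E|Y_m(\beta)|-|Y_m(\alpha)|$ is the expected local time of $Y_m$ at zero during $[\alpha,\beta]$. Summing over the disjoint slots, the expected local time up to $\zeta_m$ is at least $(cL-O(1))/M$. It is also at most $(\mathbb E\langle Y_m\rangle_{\zeta_m})^{1/2}\le A'/M$. For $L$ large this is a contradiction. ∎

## V. Convergence of the Market Cycle

Fix $0<\eta\le10^{-3}$. Choose $K>2$ with $(p_0/2)^{1/\log(K/2)}\ge e^{-\eta}$. In Sections V-A and V-B, $M$ is large enough for Theorem 3 with this $K$.

### A. Growth of Information

For large $\Lambda$, put $T_*=\lceil\Lambda^{2+70\eta}\rceil$. Call $t\in[T_*,2T_*]$ *admissible* if it is good and $\Lambda\le J_{i,t}\le\Lambda^{1+3\eta}$ for all entrants.

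**Lemma 8.** *Given the first $T_*$ cycles, the probability that all of $[T_*,2T_*]$ is admissible is $O(\Lambda^{-\eta})$.*

*Proof.* At an admissible time, define
$$V_i=\chi_id_i-\chi_0d_0,\qquad\hat J_i=\frac{\chi_i}{g_i\sqrt{n_iu'(\hat a_i+\hat b_iz_i)}}\asymp J_i,\qquad\mathcal A=\max_i\hat J_i|V_i|.$$
Market clearing gives $\sum_{m\ge0}w_m\chi_md_m=0$. Hence $\chi_id_i=V_i-P$ with $P=\sum_{i\ge1}w_iV_i$, and $\Lambda|d|\lesssim\mathcal A\lesssim\Lambda^{1+3\eta}|d|$.

*One amplification.* Suppose that $\mathcal A=y\in[\Lambda^{-60\eta},\Lambda^{1/2-15\eta}]$. We claim that, with probability at least $p_0/2$, within $O(\Lambda^{2+6\eta})$ cycles either admissibility ends or $\mathcal A\ge Ky/2$.

Freeze $\chi,w,\hat J$ and put $x=y/\Lambda$. Stop when admissibility ends or the frozen version of $\mathcal A$ reaches $2Ky/3$. Until then $|d|\lesssim x$ and $1/t\le\Lambda^{-10\eta}x/\Lambda$. By Lemma 2 and Doob's inequality, with probability $1-o(1)$, $\hat\theta$ moves by at most $\Lambda^{-1/2}$ and each $\operatorname{Var}_t(b_i)$ changes by a relative amount at most $\Lambda^{-10\eta}$. Stop also if this fails.

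Generate each report from its predictive law with an independent uniform variable. The same variable generates a binomial with the frozen success probability. Let $\xi_i^\circ$ be its standardization. These variables are independent, and the two reports differ with probability $O(\Lambda^{-1/2})$. By (2), (5) and Lemma 2,
$$\Delta V_i=(V_i-P)\,\xi_i^\circ/\hat J_i+\upsilon_i+O(x/t+x^2/\Lambda^2),$$
where $\upsilon_i$ is a martingale difference of root mean square $O(\Lambda^{-10\eta}x/\Lambda)$.

Group the cycles into blocks of length $\lceil\sqrt\Lambda\rceil$. By Skorokhod embedding, each block sum of $\xi_i^\circ$ can be coupled with a Brownian path over that block, with relative root mean square error $O(\Lambda^{-1/8})$ at the endpoint. Do this independently for all blocks and entrants. Reveal the reports of each block at its end, so that the concatenated paths $W_i$ form a Brownian motion in the resulting filtration.

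Let $\tilde V_i$ start at $V_i$ and have increments $(V_i-P)\,dW_i/\hat J_i$, with the integrand evaluated at the start of each block. Within a block, $V$ moves by $O(x\Lambda^{-1/2})$. Doob's inequality therefore gives $\sup|\tilde V-V|=O(x\Lambda^{-7\eta})$ in probability, up to the stop.

Thus $\tilde V$ solves (7) with errors of that size. Theorem 3, scaled by $y$, tolerates errors $yM^{-100}\hat J_{\min}/\hat J_{\max}^2\gtrsim x\Lambda^{-6\eta}$. Continue $\tilde V$ with $e=0$ once this tolerance is violated or the block containing the stop ends. Theorem 3 now proves the claim.

*Repeated attempts.* An attempt has three phases, and it is abandoned if admissibility ends.

First, wait until $|d|\ge x_0$, where $x_0$ is a large constant times $\Lambda^{-1-60\eta}$. Meanwhile, by (2), (5) and Lemma 2, the drift of $d_1^2$ is at least
$$c/t^2-O\big(x_0^2/t+x_0/t^2+x_0^3/\Lambda^2\big)\gtrsim1/t^2.$$
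So this phase has expected length $O(x_0^2T_*^2)=O(\Lambda^{2+20\eta})$.

Second, repeat the amplification until it fails or $\mathcal A>\Lambda^{1/2-15\eta}$. This takes $O(\Lambda^{2+7\eta})$ cycles. By the choice of $K$, with probability at least $c\Lambda^{-\eta}$ it succeeds or admissibility ends.

Third, after a success some entrant has $|d_j|\gtrsim x_1:=\Lambda^{-1/2-18\eta}$. Wait $\Lambda^{2+6\eta}$ cycles, or until $|d_j|$ halves or doubles. In the first case $\sum v_t^2\gtrsim x_1^2$. In the second, $\hat\theta$ has moved by at least $cx_1$, by (2). So the expectation of $\sum|\Delta\hat\theta|^2$ over this phase is at least $cx_1^2$ times its probability of completion.

By (4), the expected number of completed third phases is $O(1/(\Lambda x_1^2))=O(\Lambda^{36\eta})$. The expected number of attempts is therefore $O(\Lambda^{37\eta})$, and their expected total length is $O(\Lambda^{2+57\eta})$. Markov's inequality finishes the proof. ∎

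Lemma 8 needs the entrants to have similar amounts of information. The next lemma shows that the market restores this condition.

**Lemma 9.** *Let $\sigma$ be a good stopping time with $\Lambda=\Lambda_\sigma$ large and $\sigma\ge\Lambda^{2+\eta}$. Put $\ell=(\log\Lambda)^{1/10}$, and let $\sigma'$ be the first time that $\Lambda_t\ge\Lambda\ell^4$. With conditional probability $1-O(1/\ell)$, either some later time is not good or both of the following hold.*

*(a) $\Lambda_{4\sigma'}\gtrsim\sigma'/(\Lambda\ell^6)$.*

*(b) If $\sigma\le2\Lambda^{2+\eta}$ and $J_{j,\sigma}+\sigma d_{j,\sigma}^2\le\Lambda^{1+2\eta}$ for all entrants, then $\sigma'\le2T_*$.*

*Proof.* Each estimate below fails with probability $O(1/\ell)$.

(a) If two disjoint sets of at least $k$ cycles have mean allocations $\delta$ apart, then $J\ge k\delta^2/2$. By Lemma 3, every entrant has $|\bar z_{m,\sigma}-z_m^*|\ge\Lambda^{-1/2}/\ell$. By (4), all allocations after $\sigma'$ are within half this distance of $z_m^*$. Hence
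$$\Lambda_{2\sigma'}\gtrsim\sigma/(\Lambda\ell^2)\ge\Lambda^{1+\eta}/\ell^2.$$
Repeat the argument, using Lemma 3 at $\sigma'$ with distance $\Lambda^{-1/2}/\ell^3$ and (4) at $2\sigma'$. This gives (a).

(b) Put $x=\ell\Lambda^{-1/2}$. By (4), we may stop when $|\hat\theta_t-\hat\theta_\sigma|>x$. Before that, $|d_{j,t}|\le(\sigma/t)|d_{j,\sigma}|+O(x)$. With $\tilde J_t=\max(J_{j,t},\Lambda^{1+2\eta})$, (2) gives
$$\log\frac{\tilde J_{\sigma'}}{\Lambda^{1+2\eta}}\lesssim1+\sum_{\sigma\le t<\sigma'}\frac{\min(x^2,d_{j,t}^2)}{\tilde J_t}.$$
Apply Lemma 4 to each entrant $m$, until $J_m$ exceeds $\Lambda'=\Lambda\ell^4$, with $h_t=\Lambda'x/\tilde J_t$. The stopped sum has expectation $O(\Lambda'x\Lambda^{-1/2})=O(\ell^5)$. By Markov's inequality it is at most $\ell^6=o(\log\Lambda)$. So every $J_j$ stays in $[\Lambda,\Lambda^{1+3\eta}]$ up to $\sigma'$, and Lemma 8 gives (b). ∎

### B. Proof of Theorem 1

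We show that almost surely
$$\liminf_t\Lambda_t\,t^{-1/(2+70\eta)}>0.\tag{16}$$
For small $\eta$, the theorem then follows from (6) and (1).

If $t^{1/(2+\eta)}/\Lambda_t$ is bounded, (16) holds. Otherwise this sequence has infinitely many records above $1$. Put $I_t=\sum_{s\le t}1/\Lambda_s$. At a record time, $I_t\lesssim t/\Lambda_t$.

Start from a large good record time $\sigma_1$. Apply Lemma 9 at $\sigma_k$, and let $\sigma_{k+1}$ be the first $t\ge4\sigma_k'$ with $t\ge\Lambda_t^{2+\eta}$. If there is none, (16) holds. Write $\Lambda^{(k)}=\Lambda_{\sigma_k}$. Part (a) gives $\Lambda^{(k+1)}\ge(\Lambda^{(k)})^{1+\eta/2}$, so the failure probabilities sum to less than $1/2$.

Suppose that no application fails and that all later times are good. Part (a) gives $\Lambda_{4\sigma_k'}^2>4\sigma_k'$. Therefore $\sigma_{k+1}>4\sigma_k'$, and so $\sigma_{k+1}\le2(\Lambda^{(k+1)})^{2+\eta}$. Moreover,
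$$I_{\sigma_{k+1}}-I_{\sigma_k}\lesssim\frac{\sigma_k'}{\Lambda^{(k)}}+\sum_{t\le\sigma_{k+1}}t^{-1/(2+\eta)}\lesssim(\Lambda^{(k+1)})^{1+\eta}.$$
Hence $I_{\sigma_k}\lesssim(\Lambda^{(k)})^{1+\eta}$ for $k\ge2$. By (6), at $\sigma=\sigma_k$,
$$J_{j,\sigma}+\sigma d_{j,\sigma}^2\lesssim1+\sum_{t\le\sigma}|z_t-z^*|^2+\sigma|z_{\sigma+1}-z^*|^2\le(\Lambda^{(k)})^{1+\eta+o(1)}.$$
So part (b) applies for all large $k$. It gives $t\lesssim\Lambda_t^{2+70\eta}$ on $[\sigma_k,4\sigma_k']$. Between these intervals, $t<\Lambda_t^{2+\eta}$. Thus (16) holds.

At each large record time, then, the conditional probability that (16) holds or some later time is not good is at least $1/2$. By Lévy's zero–one law, almost surely either (16) holds or infinitely many times are not good. Letting $\Gamma$ range over the integers proves (16). ∎

### C. Proof of Theorem 2

Consider entrant $1$ and drop its index. By (1),
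$$R_T\gtrsim J_T-1+T(\bar z_T-z^*)^2.\tag{17}$$

(ii) When the likelihood ratios of Section III are at most $\Gamma$, Lemma 3 gives $|\bar z_T-z^*|\ge\delta/\sqrt{J_T}$ with conditional probability $1-O(\delta)$. The right side of (17) is then at least $2\delta\sqrt T-1$. Take $\Gamma$ large and then $\delta$ small.

(i) We first show that $\liminf J_t/\sqrt t=0$. Suppose that $J_t\ge c\sqrt t$ from some time on, and put $\Phi_t=(t^2d_t^2+t)^{1/2}$. By (2), (5) and Lemma 2, the increment of $td_t$ is $O(\Phi_t/\sqrt t)$, with mean $O(1/t+|d_t|\Phi_t/t)$. At large good times with $|d_t|$ small enough, Taylor's formula gives
$$\mathbb E_t\Phi_{t+1}\le\Big(1+\frac1{2t}\Big)\Phi_t+O(t^{-1/2}).$$
Stopped when these conditions fail, $t^{-0.6}\Phi_t$ is a nonnegative supermartingale up to a summable error, so it is bounded. Then $d_t=O(t^{-0.4})$ and $J_t=O(t^{0.2})$, a contradiction.

By (2), each interval $[T/2,T]$ contains a time with $d_t^2\lesssim J_T/T$. So there are arbitrarily large times $t_0$ at which, with $\Lambda=J_{t_0}$, both $\Lambda^2/t_0$ and $\Lambda d_{t_0}^2$ are arbitrarily small.

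Put $U=\sqrt\Lambda\,d$ and $h_t=\Lambda^{3/2}/t$. At good times with $J\le2\Lambda$, the increment of $U$ is a centered term plus $O(U^2/\Lambda^2+\Lambda^2/t^2)$. Both the maximum size and the standard deviation of the centered term are of order $(|U|+h_t)/\Lambda$. Choose a constant $K'$ large and then $\delta$ small. While $|U|\le\delta$, the process
$$\sqrt{U_t^2+h_t^2}-K'U_t^2+\Lambda^{-2}\sum_{t_0\le s<t}U_s^2$$
has drift at most $O(1/(t\sqrt\Lambda)+\Lambda^2/t^2)$. It starts near zero and is nonnegative up to the first time that $|U|>\delta$ or $J>2\Lambda$. At that time it is at least $\delta/2$.

Hence, with probability at least $1/2$, either goodness fails or $J\le2\Lambda$ until time $t_0e^{c\sqrt\Lambda}$. By Lévy's zero–one law, almost surely $J_T=O(\log^2T)$ along an infinite sequence of good times. Along this sequence, Lemma 3 and (17) give
$$\mathbb P_T(R_T\le\delta^2T/\log^2T)=O(\delta)$$
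for every $\delta>0$. By martingale convergence, the event $R_T(\log T)^2/T\to0$ has conditional probability $O(\delta)$ given all the reports. Its probability is therefore zero. ∎

## VI. Concluding Remarks

In a balanced market with one NP and an incumbent, the number of competitors determines how well the market cycle learns. One entrant incurs a nearly linear loss at infinitely many horizons. Sufficiently many entrants, none of which experiments, come arbitrarily close to the optimal exponent $1/2$.

Our proof gains only an iterated logarithm of $M$, so it gives no practical value of $M_0$. It remains open whether some finite $M$ attains the exponent $1/2$ exactly, and whether the result survives with several NPs or without the incumbent.
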